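# Thresholds in stochastic production planning with regime switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factory with quadratic production and holding costs operates under switching economic regimes until the norm of its inventory reaches a capacity $R$. We ask how many times, as that norm grows, the optimal production reverses direction. With two regimes it does so at most once in each regime, for all parameter values. With three or more regimes there is no bound. For a family of cyclic three-regime models with discount rates at most a small multiple of $R^{-2}$, the number of reversals is asymptotic to a positive multiple of $\ln R$. In these models, far from the origin and from the capacity, the optimal feedback gain is asymptotically periodic in the logarithm of the inventory norm.

## 1 Introduction

The aim of this paper is to describe the shape of the optimal policy in the production planning model of Canepa, Covei and Pirvu [1]. In that model all costs cease when the inventory reaches a given capacity. The factory can therefore save in two ways: by steering the inventory back to zero, or by steering it to the capacity. We call an inventory norm at which it passes from one course to the other a *threshold*. Does each regime have at most one?

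We recall some related work. The paper [1] characterizes the optimal production for two regimes through an elliptic system, and [3] adds numerical and sensitivity analysis. For one regime without discounting, [2] solves the quadratic problem, where the optimal production always points outward, and [4] studies concavity of the value function. Without a capacity, quadratic costs give a linear policy which always points inward, for any number of regimes; see [5] and the references there. Points separating two optimal courses go back to Skiba [10], and their small-noise counterparts are studied in [7]. We know of no earlier bound on the number of thresholds for the coupled problem with a capacity.

For quadratic holding costs, the answer depends on the number of regimes. Theorem 1 shows that with two regimes each has at most one threshold. Theorem 2 gives three-regime models, with nearly equal holding costs and small discount rates, whose thresholds lie asymptotically in geometric progressions. The ratio depends neither on the volatilities nor on the number of goods. This resembles Fuller's geometric accumulation of switching times [6], although here the control is unconstrained and the oscillation is caused by the Markov chain. The passage through a folded saddle, and its combination with shocks, are ideas from singular perturbation theory [11, 12]. We prove directly what we need about them.

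Section 2 states the model and the objective. Section 3 contains the results and their proofs.

## 2 Formulation of the model

A factory produces $N\ge1$ goods. The regime is a Markov chain $\epsilon(t)$ on $\{1,\dots,m\}$, which jumps from $j$ to $i\ne j$ at rate $a_{ji}\ge0$. Let $w$ be an independent $N$-dimensional Brownian motion. The inventory $y$ and the production rate $p$, both net of demand, satisfy
$$dy=p\,dt+\sigma_{\epsilon(t)}\,dw,\qquad y(0)=x\in B_R=\{|x|<R\}. \tag{1}$$
Here $d_j:=\sigma_j^2>0$, and $p$ is progressively measurable and locally square integrable. Production stops at $\tau=\inf\{t:|y(t)|\ge R\}$.

### 2.1 The Objective

Given discount rates $\alpha_j\ge0$, the factory minimizes
$$J(p)=\mathbb E\int_0^\tau D(t)\big(|p|^2+f_{\epsilon(t)}(y)\big)\,dt,\qquad D(t)=e^{-\int_0^t\alpha_{\epsilon(t')}dt'}. \tag{2}$$
Except in Remark 1, the holding costs are
$$f_j(x)=M_j|x|^2,\qquad M_j>0.$$

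In [1] the discount factor is written $e^{-\alpha_{\epsilon(t)}t}$. The elliptic system studied there corresponds to $D(t)$; see [5, Remark 3.1]. The two factors agree when the rates are equal.

## 3 The Methodology

The Hamilton–Jacobi–Bellman system for (1)–(2) is
$$-\frac{d_j}2\Delta z_j+\frac14|\nabla z_j|^2+\alpha_jz_j+\sum_{i\ne j}a_{ji}(z_j-z_i)=f_j\ \text{ in }B_R,\qquad z_j=0\ \text{ on }\partial B_R. \tag{3}$$
Its solvability is standard. With $K=\max_j\sqrt{M_j}$, the functions $0$ and $K(R^2-|x|^2)$ are a sub-solution and a super-solution. The substitution $e^{-z_j/2d_j}$ gives a semilinear cooperative system. Monotone iteration, as in [1, 9], then gives a solution which is smooth on $\overline B_R$ and satisfies
$$0\le z_j\le K(R^2-|x|^2).$$
The difference of two solutions solves a linear cooperative system. The strong maximum principle, applied to a component attaining a positive maximum over all $(x,j)$, gives uniqueness.

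Hence the solution is radial, and we write $z_j(x)=\zeta_j(s)$ with $s=|x|^2$. Smooth solutions of analytic elliptic systems are analytic in the interior [8], and near $|x|=R$ the system is a regular analytic ODE. So $\zeta_j$ is analytic on $[0,R^2]$.

Put $q_j=\zeta_j'$. Section 3.4 verifies that the unique optimal production in regime $j$ is
$$p^*=-\tfrac12\nabla z_j(x)=-q_j(|x|^2)\,x .$$
A **threshold** of regime $j$ is thus a radius $r\in(0,R)$ at which the gain $q_j(r^2)$ changes sign.

In the variable $s$, the system and its derivative read
$$-d_j(2sq_j'+Nq_j)+sq_j^2+\alpha_j\zeta_j+\sum_{i\neq j}a_{ji}(\zeta_j-\zeta_i)=M_js, \tag{4}$$
$$-d_j\big(2sq_j''+(N+2)q_j'\big)+2sq_jq_j'+q_j^2+\alpha_jq_j+\sum_{i\neq j}a_{ji}(q_j-q_i)=M_j. \tag{5}$$
Moreover,
$$q_j(R^2)<0. \tag{6}$$
Indeed, $\zeta_j\ge0$ gives $q_j(R^2)\le0$. In the case of equality, (4) would give $q_j'(R^2)<0$, and $\zeta_j$ would be negative near $R^2$.

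### 3.1 Two regimes

**Theorem 1.** *Let $m=2$, with switching rates $a_1=a_{12}>0$, $a_2=a_{21}>0$ and costs $f_j=M_j|x|^2$. For all $N$, $R$, $M_j>0$, $\sigma_j\neq0$ and $\alpha_j\ge0$ there are $\rho_1,\rho_2\in[0,R)$ such that*
$$q_j(r^2)>0\ \text{ for }0<r<\rho_j,\qquad q_j(r^2)<0\ \text{ for }\rho_j<r\le R .$$

**Proof.** Step 1 gives an integral inequality for $\eta_j=q_j'$. Step 2 shows that one of the two gains is monotone, and Step 3 deduces the signs of both.

**Step 1.** Let $\{i,j\}=\{1,2\}$ and
$$W_j=2s^2q_j\eta_j-d_j(2s^2\eta_j'+Ns\eta_j).$$
Differentiating (5) and multiplying by $s$ gives
$$W_j'=a_js(\eta_i-\eta_j)-(Nd_j+\alpha_js)\eta_j .$$
If one $\eta_j$ vanishes identically, so does the other, and (6) finishes the proof. We may therefore assume that both have isolated zeros.

Call $I=[s',s'']\subset[0,R^2]$, with $s'<s''$, a *positive arch* of $\eta_j$ if $\eta_j\ge0$ on $I$ and $s'\eta_j(s')=\eta_j(s'')=0$. On such an arch $W_j(s')\le0\le W_j(s'')$. Integrating $W_j'$ yields
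$$\int_Is\eta_i\,ds>\int_Is\eta_j\,ds>0. \tag{7}$$
Negative arches are defined likewise and satisfy the reversed inequalities.

**Step 2.** Suppose that both $\eta_1$ and $\eta_2$ change sign. Let $s_j$ be the first sign change of $\eta_j$, and label the regimes so that $s_1\le s_2$. The two signs are symmetric in Step 1, so assume $\eta_1\ge0$ on $[0,s_1]$.

By (7), $\eta_2\ge0$ on $[0,s_2]$. Then $\eta_1$ has no negative arch in $[0,s_2]$, so $\eta_1\le0$ on $[s_1,s_2]$. Applying (7) twice, we get
$$\int_0^{s_2}s\eta_2<\int_0^{s_2}s\eta_1\le\int_0^{s_1}s\eta_1<\int_0^{s_1}s\eta_2\le\int_0^{s_2}s\eta_2,$$
a contradiction. After relabelling, $\eta_2$ does not change sign.

**Step 3.** Suppose $\eta_2\le0$. Then $q_2$ is strictly decreasing. Also $\eta_1$ has no positive arch, so once positive it stays positive. Thus $q_1$ strictly decreases and then strictly increases, where either phase may be absent. Together with (6), this proves the claim.

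Suppose $\eta_2\ge0$. Then $q_2<0$ throughout by (6), and $q_1$ strictly increases and then strictly decreases. At $s=0$, (4) gives
$$\frac{Nd_1}{a_1}q_1(0)+\frac{Nd_2}{a_2}q_2(0)=\frac{\alpha_1}{a_1}\zeta_1(0)+\frac{\alpha_2}{a_2}\zeta_2(0)\ge0 .$$
Hence $q_1(0)>0$, and $q_1$ has exactly one zero. ∎

**Remark 1.** Theorem 1 does not extend to all the convex costs $0\le f_j\le C|x|^2$ allowed in [1]. Take $R=d_1=a_1=1$ and $Y=(s-\frac12)_+$. Let $\chi$ be smooth and zero for $s\ge\frac12$, with $\chi(0)=1$ and $\chi'(0)=2$. For small $\beta>0$ set
$$\zeta_1=\beta(1-32Y^5+\beta\chi),\qquad \zeta_2=\beta(1-s),$$
$$\alpha_1=\frac{(2N-1)\beta}{1+\beta},\qquad a_2=\beta^2,\qquad \alpha_2=Nd_2=\frac{\beta^3}2,$$
and define $f_j$ by (3). Then $f_j(0)=0$. As $\beta\to0$ we have, in $C^2$,
$$f_1/\beta\to s+32\big[20Y^3+(40+5N)Y^4-Y^5\big],\qquad f_2/\beta^2\to s.$$
The bracket is nondecreasing and convex in $s\in[0,1]$, so both limits are uniformly convex in $x$. Thus the $f_j$ are admissible for small $\beta$. But $q_1=\beta^2\chi'$ on $[0,\frac12]$, and $\chi'$ may change sign any prescribed number of times.

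### 3.2 Three regimes

Now let $m=3$, with indices taken modulo 3. The chain runs through the cycle $1\to2\to3\to1$:
$$a_{j,j+1}=b:=\tfrac34,\qquad a_{j,j-1}=0. \tag{8}$$

**Theorem 2.** *There is $\delta>0$ with the following property. Assume (8), and let $M_1,M_2,M_3\in(1-\delta,1+\delta)$ be not all equal. Then there are $P>0$ and $P$-periodic functions $\gamma_1,\gamma_2,\gamma_3$, depending only on $M=(M_1,M_2,M_3)$, such that:*

*(i) Modulo $P$, each $\gamma_j$ is positive on one interval and negative outside its closure. It is continuous except for a downward jump at the right endpoint. The three closed intervals are disjoint and occur in the cyclic order $1,2,3$.*

*Moreover, for every $N$ and all nonzero $\sigma_j$ there is $\alpha_0>0$ such that the following hold whenever $0\le\alpha_j\le\alpha_0R^{-2}$.*

*(ii) Let $r_n\to\infty$ and $R_n/r_n\to\infty$, and let $q_j^n$ be the gains for capacity $R_n$. Along a subsequence, for some $t_*\in\mathbb R$,*
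$$q_j^n(r_n^2e^t)\to\gamma_j(t+t_*),\qquad j=1,2,3,$$
*locally uniformly in $t$ away from the jumps of the limit.*

*(iii) The number $n_j(R)$ of thresholds of regime $j$ satisfies, uniformly in the discount rates,*
$$\lim_{R\to\infty}\frac{n_j(R)}{\ln R}=\frac4P,\qquad j=1,2,3 .$$

The condition on $\alpha_j$ says that discounting is mild over a time of order $R^2$, which is the time the uncontrolled inventory needs to reach the capacity. We do not compute $\delta$ or $P$, and we make no claim for fixed positive discount rates as $R\to\infty$.

**Corollary.** *For all $m\ge3$, $N\geq 1$ and $n\geq 1$ there is an irreducible $m$-regime model with $N$ goods, quadratic costs and a common positive discount rate in which every regime has at least $n$ thresholds.*

**Proof.** For $m=3$, take $R$ large and $\alpha_j=\alpha_0R^{-2}$. For $m>3$, replace regime 3 by $m-2$ identical copies, each entered from regime 2 at rate $b/(m-2)$. By uniqueness, the value functions are unchanged. ∎

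We prepare the proof of Theorem 2 with four lemmas. Write $\bar M=M_1+M_2+M_3$, and assume $\delta<\frac18$, $R\ge1$ and $\alpha_0\le1$.

**Lemma 1.** *If $\alpha_0$ is small enough, then $|q_j|\le C$, with $C$ independent of $R$ and of the discount rates, and $\min_jq_j(s)\le0$ for $1\le s\le R^2$.*

**Proof.** By (6), a positive maximum of $q_j(s)$ over all $(s,j)$ is attained at some $s<R^2$. There the derivative terms in (5) are nonnegative, also when $s=0$. Hence $q_j\le K$.

Let $Q=\sum d_jq_j$. Summing (4) gives $Q(0)\ge0$ and
$$2sQ'+NQ\ge s\Big(\sum q_j^2-\bar M\Big)\ge s\Big(\frac{Q^2}{\sum d_j^2}-\bar M\Big).$$
So $Q'>0$ wherever $Q<-(\bar M\sum d_j^2)^{1/2}$, and $Q$ never falls below this level. With the upper bound, this bounds each $q_j$ from below.

Choose $\kappa>0$ with $4d_j\kappa+\kappa^2\le\frac14$ for all $j$, and let $\phi'(s)=\kappa(1-s)_+^2$. Fix $s_1\in[1,R^2]$ and minimize $\zeta_j(s)-\phi(s)$ over $s\in[0,s_1]$ and $j$. A minimum at $s<s_1$ is an interior minimum in the variable $x$. There (3) gives
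$$M_js\le-d_j(2s\phi''+N\phi')+s\phi'^2+\alpha_j\zeta_j,$$
and therefore $s/4+Nd_j\kappa(1-s)_+^2\le K\alpha_0$. This is impossible for small $\alpha_0$. So the minimum is at $s_1$, and $q_j(s_1)\le\phi'(s_1)=0$ for the minimizing $j$. ∎

From here until Section 3.4, $t$ denotes $\ln s$ and a dot denotes $d/dt$. Put
$$T=2\ln R,\qquad k_j(t)=q_j(e^t),\qquad h_j=b(\zeta_j-\zeta_{j+1})+\alpha_j\zeta_j,\qquad u_j(t)=M_j-e^{-t}h_j(e^t).$$
Then (4) becomes
$$d_je^{-t}(2\dot k_j+Nk_j)=k_j^2-u_j,\qquad \dot u_j=M_j-u_j-b(k_j-k_{j+1})-\alpha_jk_j. \tag{9}$$
We have $u(T)=M$ and $\sum u_j=\bar M+O(e^{-t})$. Both $h_j(0)=Nd_jq_j(0)$ and $h_j'$ are bounded. Hence $u$ is bounded and Lipschitz on $[0,T]$, uniformly in $R$.

To describe the limits of (9), let
$$X_j(k)=M_j-k_j^2-b(k_j-k_{j+1}).$$
A **profile** on $(-\infty,\ell)$, where $\ell\le\infty$, is a pair $(u,k)$ with $u$ Lipschitz and $k$ right-continuous such that:

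- **(P1)** $k_j^2=u_j$, $\sum u_j=\bar M$, and $\dot u=X(k)$ almost everywhere.
- **(P2)** On each component of $\{u_j>0\}$, $k_j$ is first positive and then negative. Either phase may be absent.
- **(P3)** $\min_jk_j\le0$.

In particular, $k_j$ has one-sided limits everywhere and can only jump downward. We write $\xi_j=|k_j|=\sqrt{u_j}$.

**Lemma 2.** *Take a sequence of the problems above, with $M$, $N$ and $\sigma_j$ fixed, and points $t_n\le T_n$ with $t_n\to\infty$ and $T_n-t_n\to\ell\in[0,\infty]$. Let $(u^n,k^n)(t)$ be the solution of the $n$-th problem at $t_n+t$. A subsequence converges to a profile on $(-\infty,\ell)$. The convergence of $u^n$ is locally uniform, and that of $k_j^n$ is uniform on compact sets containing no jump of $k_j$.*

**Proof.** Extract a subsequence with $u^n\to u$ locally uniformly. Fix a compact interval and $\beta>0$. By (9), for large $n$:

$(*)$ Wherever $|(k_j^n)^2-u_j|\ge\beta$, the derivative $\dot k_j^n$ has the sign of $(k_j^n)^2-u_j$, and its modulus is at least a positive constant times $e^{t_n}$.

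Since $k_j^n$ is bounded, this forces $u_j\ge0$. If $u_j\le\beta$ on an open interval, then $(k_j^n)^2\le2\beta$ on each compact subinterval for large $n$. Otherwise $k_j^n$ would exceed its bound, forward in $t$ if it is positive and backward if it is negative. This gives convergence at the zeros of $u_j$.

On a compact interval where $u_j>0$, every zero of $k_j^n$ has negative derivative, so there is at most one. Along a subsequence, the point separating positive from negative values converges, possibly to an endpoint. To the right of this point, $(*)$ drives $k_j^n$ into any given band around the Lipschitz graph of $-\sqrt{u_j}$ within a time $O(e^{-t_n})$, and keeps it there. To the left, the same holds for $+\sqrt{u_j}$ with $t$ reversed.

A diagonal argument gives the stated convergence and (P2). Dominated convergence in (9) gives (P1), and Lemma 1 gives (P3). ∎

The statements below also hold after a cyclic shift of the indices.

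**Lemma 3.** *For small $\delta$ there are $c>0$ and a point $E$ with $0<|E-M|\le\frac14$ such that the following hold whenever $u_j=k_j^2$ and $\sum u_j=\bar M$.*

*(a) If $k_1\ge\frac7{10}$ and $k_2\le0$, then $X_1\le-c$.*

*(b) If $|k_1|\le\frac7{10}$ and $k_2,k_3\le0$, then $X_2\le-c$.*

*(c) If $k_1,k_2,k_3\le0$, then $(u-E)\cdot X\le-c|u-E|^2$.*

**Proof.** We first treat $M=(1,1,1)$. In (a), $X_1\le1-0.49-0.525<0$.

In (b), $X_2=b(H-\xi_3)$, where $H=(1+b\xi_2-\xi_2^2)/b$. If $H<0$, then $X_2<0$. If $H\ge0$, then $\xi_2<\frac32$, and
$$H^2+\xi_2^2-\tfrac52=\tfrac{16}9\big(\xi_2-\tfrac12\big)^2\big(\xi_2^2-\tfrac12\xi_2-\tfrac{13}8\big)\le0 .$$
Since $\xi_2^2+\xi_3^2\ge2.51$, we get $H<\xi_3$, and again $X_2<0$. By compactness, (a) and (b) persist for small $\delta$.

For (c), put $v_j=u_j-1$ and $e_j=\xi_j-1$. Then $\sum v_j=0$, $e_j=(v_j-e_j^2)/2$ and $e_j^2\le|v_j|$. Since $X_j=-v_j+b(e_j-e_{j+1})$,
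$$v\cdot X=-\tfrac7{16}|v|^2+\tfrac38\sum e_j^2(v_{j-1}-v_j)\le-\tfrac18\Big[\tfrac72|v|^2-3\sum|v_j|(v_{j-1}-v_j)_+\Big].$$
We claim that the bracket is positive for $v\ne0$. By homogeneity and cyclic symmetry, take $v=(-1,\lambda,1-\lambda)$ with $-1\le\lambda\le2$. The bracket equals
$$7\lambda^2-4\lambda+1\quad(\lambda\le\tfrac12),\qquad 13\lambda^2-13\lambda+4\quad(\tfrac12\le\lambda\le1),\qquad \lambda^2+5\lambda-2\quad(\lambda\ge1),$$
and each expression is positive on its range.

At $u=(1,1,1)$, the derivative of $u\mapsto X(-\sqrt u)$ is $v\mapsto(-v_j+\frac38(v_j-v_{j+1}))_j$. Its quadratic form is at most $-\frac7{16}|v|^2$. For $M$ near $(1,1,1)$, the implicit function theorem gives a nearby zero $E$, and summing the equations gives $\sum E_j=\bar M$. Inequality (c) holds in a fixed neighbourhood of $(1,1,1)$ by continuity of the derivative. Outside it, (c) follows from the strict inequality above and compactness.

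Finally, $X_j(-\sqrt M)=b(\sqrt{M_j}-\sqrt{M_{j+1}})$. So $E\ne M$, because the $M_j$ are not all equal. ∎

Let $S_j$ be the point with $u_j=0$, $u_{j+1}=M_j^2/b^2$ and $\sum u_i=\bar M$. Thus $S_1$ is close to $(0,\frac{16}9,\frac{11}9)$.

**Lemma 4.** *Let $\delta$ be small, and let $(u,k)$ be a profile other than the constant one $(E,-\sqrt E)$. Then $Z=\{t<\ell:u_1u_2u_3=0\}$ is unbounded below and has no accumulation point in $(-\infty,\ell)$. If $u_j(t_0)=0$, then:*

*(a) $u(t_0)=S_j$, the functions $k_{j+1},k_{j+2}$ are negative near $t_0$, and $k_j$ is negative just before $t_0$.*

*(b) From $t_0$ to the next point of $Z$, or to $\ell$ if there is none, only $k_j$ can be positive. It is positive on a bounded, possibly empty, interval $(t_0,\theta)$, and there $k_j\le\frac7{10}$.*

*(c) If $Z$ has a next point $t_1$, then $t_0<\theta<t_1$ and $u(t_1)=S_{j+1}$. Up to translation, the profile on $[t_0,t_1]$ is determined by $j$ and $M$.*

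**Proof.** Step 1 identifies the zeros, and Step 2 shows that they recur. Steps 3 and 4 follow a profile from one zero to the next. Step 5 proves uniqueness. We take $j=1$.

**Step 1.** Let $u_1(t_0)=0$. The one-sided derivatives of $u_1$ at $t_0$ are $M_1+bk_2(t_0\pm)$. Since $u_1\ge0$,
$$M_1+bk_2(t_0-)\le0\le M_1+bk_2(t_0+).$$
Upward jumps are excluded, so $k_2(t_0\pm)=-M_1/b$ and $u(t_0)=S_1$.

Suppose $k_3(t_0-)>0$. For $M=(1,1,1)$, the left derivative of $M_1+bk_2$ at $t_0$ is
$$-\tfrac9{32}\big(\tfrac29+\tfrac{\sqrt{11}}4\big)<-\tfrac14 .$$
Hence $M_1+bk_2(t_0-h)\ge h/4$ for small $\delta$ and small $h>0$. Also $u_1+bk_1\le\sqrt{u_1}$ near $t_0$. So $U(h)=u_1(t_0-h)$ satisfies
$$U(h)\le\int_0^h\Big(\sqrt{U(h')}-\frac{h'}4\Big)dh',\qquad 0<h\le h_0 .$$
This gives $\max_{[0,h]}U\le h\max_{[0,h]}\sqrt U$, so $L=\sup_{0<h\le h_0}\sqrt{U(h)}/h$ is at most 1. It then gives $L^2\le L/2-1/8$, which no real number satisfies.

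Thus $k_3<0$ near $t_0$. By Lemma 3(b), $u_2$ is strictly decreasing there, so $t_0$ is isolated in the closed set $Z$.

**Step 2.** Suppose $Z$ is empty or bounded below. By (P2), all $k_j$ have constant nonzero signs on a left half-line. By (P3) they are not all positive.

If all are negative, Lemma 3(c) and boundedness give $u=E$ on the half-line. By (P2) and Lemma 3(c), the profile then stays constant up to $\ell$, which we excluded.

Otherwise we may assume $k_1>0>k_2$. We use the following observation. If $v$ is bounded on a left half-line and $\dot v\le-c'<0$ wherever $v\ge v_0$, then $v<v_0$ throughout. With Lemma 3(a), it gives $k_1\le\frac7{10}$. If $k_3<0$, then Lemma 3(b) contradicts the boundedness of $u_2$. If $k_3>0$, we apply the observation twice more, with $\delta$ small.

- Where $k_3\ge1$ we have $X_3\le M_3-1.225$. Hence $k_3\le1$, and so $\xi_2\ge1.2$.
- Where $k_1\ge0.2$ we now have $X_1\le M_1-1.05$. Hence $k_1\le0.2$, and so $\xi_2\ge1.36$.

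Then $X_1\le M_1-1.02<0$ on the whole half-line, which contradicts the boundedness of $u_1$. So $Z$ is unbounded below.

**Step 3.** Suppose all $k_j$ are negative on $(\theta,t_1)$ and $u(t_1)=S_1$. We claim that
$$\xi_1<\tfrac12\quad\text{and}\quad\xi_2>M_1/b\qquad\text{on }[\theta,t_1). \tag{10}$$
Let $G=2(b\xi_2-M_1)-\xi_1$, so that $G(t_1)=0$. From (P1),
$$\dot G=G\Big(\frac1{4\xi_1}-\frac12\Big)+B,\qquad B=\frac{b(M_2-b\xi_3)}{\xi_2}-M_1+\frac7{16}.$$
For $M=(1,1,1)$, the conditions $G\ge0$ and $\xi_1\ge\frac12$ would give $\xi_1^2+\xi_2^2\ge\frac{109}{36}>3$. So on the compact set $\{G\ge0\}$ we have $\xi_1<\frac12$, $\xi_2+\xi_3>\frac32$ and
$$B=b(1-b\xi_2-b\xi_3)/\xi_2<0 .$$
The inequalities $\xi_1<\frac12$ and $B<0$ on $\{G\ge 0\}$ persist for small $\delta$.

If $G$ were negative somewhere, we would therefore have $G<0$ and $\dot G<0$ just before its next zero, which is impossible. So $G\ge0$ on $[\theta,t_1]$. Together with the strict decrease of $u_2$ from Lemma 3(b), this proves (10).

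**Step 4.** Let $u(t_0)=S_1$, and let $t_1$ be the next point of $Z$, or $\ell$ if there is none. By Step 1 and (P2), $k_2,k_3<0$ on $(t_0,t_1)$. For some $\theta\in[t_0,t_1]$, $k_1$ is positive on $(t_0,\theta)$ and negative on $(\theta,t_1)$. On $(t_0,\theta)$, Lemma 3 gives $k_1\le\frac7{10}$ and $\dot u_2\le-c$. This proves (b).

Now let $t_1\in Z$. At $\theta$ we have
$$\xi_1\le\tfrac7{10},\qquad\xi_2\le M_1/b, \tag{11}$$
and the second inequality is strict if $\theta>t_0$. At $S_2$ and $S_3$ we have $\xi_1>1$. Hence $\theta<t_1$.

By (10) and its cyclic shifts, $u(t_1)=S_1$ would require $\xi_2(\theta)>M_1/b$, and $u(t_1)=S_3$ would require $\xi_1(\theta)>M_3/b$. Both contradict (11). So $u(t_1)=S_2$ and $\xi_2(\theta)<\frac12$, which implies $\theta>t_0$. Every point of $Z$ has a predecessor, so this also completes (a).

**Step 5.** Near $S_1$ use the coordinates $(k_1,k_2)$, with $k_3=-(\bar M-k_1^2-k_2^2)^{1/2}$. On an arc where $k_1$ has a fixed sign, change time by $dt=2k_1\,d\nu$. This gives the smooth system
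$$\frac{dk_1}{d\nu}=X_1,\qquad\frac{dk_2}{d\nu}=\frac{k_1X_2}{k_2}.$$
Its Jacobian at the equilibrium $(0,-M_1/b)$ is
$$\begin{pmatrix}-b&b\\X_2/k_2&0\end{pmatrix},\qquad X_2/k_2>0 .$$
The equilibrium is a saddle, and its eigenvectors are transversal to $\{k_1=0\}$.

An arc leaving $S_1$ with $k_1>0$, or reaching $S_1$ with $k_1<0$, tends to the saddle as $\nu\to-\infty$. It therefore lies on the unique branch of the unstable manifold on that side. Such arcs continue uniquely while all $u_j>0$ and the signs are fixed. Thus the profile follows a fixed curve $\mathcal O$ leaving $S_1$ on $(t_0,\theta)$, and a fixed curve $\mathcal I$ reaching $S_2$ on $(\theta,t_1)$.

It remains to show that the jump point $u(\theta)\in\mathcal O\cap\mathcal I$ is determined. Suppose two profiles give different jump points. On $\mathcal I$ we have $\xi_2<\frac12$, so $X_3<0$ by Lemma 3(b). Where also $\xi_1\le\frac7{10}$, we have $X_2<0$, and hence $X_1=-X_2-X_3>0$. So the inequality $\xi_1\le\frac7{10}$ propagates backward along $\mathcal I$, and by (11) it holds between the two jump points.

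Between these points, both curves are therefore graphs of $u_1$ over $u_2$, with slope $X_1/X_2$. At any common point $X_2<0$ is the same for both curves, while $X_1$ is smaller on $\mathcal O$ by $2b\xi_1>0$. The difference of the graphs thus has a derivative of the same strict sign at all of its zeros. It cannot have two zeros, and this contradiction proves (c). ∎

### 3.3 Proof of Theorem 2

Call a profile obtained from Lemma 2 a *limit*. Step 1 keeps limits away from $E$, and Step 2 identifies the periodic one. Step 3 transfers its sign changes to the original problem, and Step 4 counts them.

**Step 1.** Let $\rho=\frac12|M-E|\in(0,\frac18]$. We show that every limit satisfies $|u-E|\ge\rho$ everywhere.

Wherever a profile has $|u-E|\le\rho$, all $u_j$ exceed $0.49$. Lemma 4(b) then shows that all $k_j$ are negative, so Lemma 3(c) applies.

Suppose a limit has $|u-E|<\rho$ at some point. The approximating solutions then satisfy $|u-E|\le\rho'<\rho$ at times tending to infinity, whereas $|u-E|=2\rho$ at $T_n$. Let $t_n'$ be the first later time at which $|u-E|=\rho$. By the uniform Lipschitz bound, $t_n'$ is at distance at least some $h>0$ from both the earlier time and $T_n$.

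Lemma 2, centred at $t_n'$, gives a profile with $|u-E|\le\rho$ on $[-h,0]$ and equality at $0$. This contradicts Lemma 3(c). In particular no limit is the constant profile, and Lemma 4 applies to every limit.

**Step 2.** Consider a limit with $\ell=\infty$. One exists, since we may take $t_n=T_n/2$. If $Z$ were bounded above, all $k_j$ would eventually be negative by Lemma 4(b). Lemma 3(c) would then give $u\to E$, contrary to Step 1.

So $Z$ is unbounded in both directions. By Lemma 4(c), the limit is the repeated concatenation of three fixed pieces
$$S_1\to S_2\to S_3\to S_1 .$$
It is therefore a translate of one periodic profile, which depends only on $M$. Let $\gamma$ be its $k$-component and $P$ the total length of the three pieces. Lemma 4 gives (i), and Lemma 2 with $t_n=2\ln r_n$ gives (ii).

**Step 3.** Let $(u^n,k^n)$ converge to any limit $(u,k)$. On a compact subinterval of $(-\infty,\ell)$, each $k_j$ has finitely many jumps and zeros. For large $n$, $k_j^n$ does not vanish outside small neighbourhoods of these. Near a jump it has exactly one zero, as in the proof of Lemma 2.

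We claim that near a zero $t_0$ of $k_j$, the function $k_j^n$ changes sign at most twice. It then changes sign exactly once if $k_j$ changes sign at $t_0$.

Take $j=1$. Differentiating (9) shows that at a critical point of $k_i^n$,
$$2d_ie^{-t_n-t}\,\ddot k_i^n=k_i^n(k_i^n+b+\alpha_i^n)-M_i-bk_{i+1}^n. \tag{12}$$
Choose $h>0$ so that on $[t_0-2h,t_0+2h]$ the limit $k$ is continuous, $|k_1|\le\frac12$, $k_2,k_3<0$, and $k_1<0$ to the left of $t_0$.

For $i=2$, the right side of (12) tends uniformly to $-X_2\ge c$. So every critical point of $k_2^n$ in this interval is a strict local minimum. Since $k_2$ is strictly increasing, $\dot k_2^n$ is positive somewhere in $[t_0-2h,t_0-h]$. It is then positive on all of $I=[t_0-h,t_0+h]$.

The function $k_1^n$ is negative at the left end of $I$. Three sign changes in $I$ would produce a positive local maximum followed by a negative local minimum. By (12), $M_1+bk_2^n>0$ at the maximum. Since $|k_1^n|<b$, (12) also gives $M_1+bk_2^n<0$ at the minimum. This contradicts the monotonicity of $k_2^n$ and proves the claim.

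**Step 4.** Fix $\beta\in(0,P)$. There is $L$, independent of $R$ and of the discount rates, with the following two properties.

- Every interval of length $2P$ in $[L,T-L]$ contains a sign change of $k_j$.
- Any three consecutive sign changes $t<t'<t''$ in $[L,T-L]$ satisfy $|t''-t-P|<\beta$.

Indeed, a sequence of counterexamples with $L\to\infty$ would contradict Lemma 2 and Steps 2 and 3. So the number of sign changes in $[L,T-L]$ lies between $2T/(P+\beta)-O(1)$ and $2T/(P-\beta)+O(1)$.

We show that the two remaining regions contribute $O(1)$ as $R\to\infty$. It suffices to bound their contribution along a subsequence of any sequence $R_n\to\infty$.

On a fixed short interval $[T-h,T]$ we have $u_j>0$, so by (9) $k_j$ has at most one zero there. On $[T-L,T-h]$, apply Lemma 2 with $t_n=T_n$, and then Step 3.

It remains to treat $0\le s\le e^L$. The functions $z_j^n-z_1^n(0)$ are locally bounded in $C^1$, by Lemma 1 and the bounds on $h_j(0)$ and $\alpha_j\zeta_j$. Along a subsequence, the terms $\alpha_j^nz_j^n$ tend to constants. Interior elliptic estimates then give convergence in $C^\infty_{\rm loc}(\mathbb R^N)$. The limit solves an analytic elliptic system and so is analytic. Its gains solve (5) with $\alpha_j=0$.

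None of these gains vanishes identically. If $q_1\equiv0$, the first equation gives $q_2\equiv-M_1/b$. The second makes $q_3$ a constant close to $-\frac8{27}$. The third, $q_3^2+bq_3=M_3$, then fails. So the radial derivatives of the limit have finitely many zeros on $[0,e^{L/2}]$, each of finite order. Smooth convergence and Rolle's theorem bound the number of zeros of the approximations.

Since $T=2\ln R$ and $\beta$ is arbitrary, (iii) follows. ∎

### 3.4 Verification

Finally we check that the thresholds above are those of the unique optimal policy. The argument is the usual one, as in [1], with one added estimate that allows zero discount rates. Here $t$ is again time.

**Proposition.** *For $f_j=M_j|x|^2$, the feedback $p^*=-\frac12\nabla z_{\epsilon(t)}(y)$ minimizes (2). It is the only minimizer, up to null sets and to its values after $\tau$.*

**Proof.** Step 1 gives an identity on a finite horizon, and Step 2 removes the horizon.

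**Step 1.** Let $p=p^*$, or let $p$ be any control of finite cost. Itô's formula for switching diffusions and (3) give
$$\mathbb E\int_0^{t\wedge\tau}D\,(|p|^2+f_\epsilon)\,dt'+\mathbb E\big[D(t)z_{\epsilon(t)}(y(t))\mathbf 1_{t<\tau}\big]=z_{\epsilon(0)}(x)+\mathbb E\int_0^{t\wedge\tau}D\,\big|p+\tfrac12\nabla z_\epsilon\big|^2dt' .$$
Since $z_j\ge0$, it follows that $J(p^*)<\infty$.

**Step 2.** Itô's formula for $D|y|^2$, together with $M_j>0$, gives
$$N\min_jd_j\;\mathbb E\int_0^\tau D\,dt\le R^2+C\,J(p)<\infty .$$
The nonincreasing function $\mathbb E[D(t)\mathbf 1_{t<\tau}]$ is thus integrable, and so it tends to zero. Letting $t\to\infty$ in Step 1, we obtain
$$J(p)=z_{\epsilon(0)}(x)+\mathbb E\int_0^\tau D\,\big|p+\tfrac12\nabla z_{\epsilon(t)}(y)\big|^2dt .$$
The feedback is Lipschitz, so the closed-loop equation has a unique solution. This proves both assertions. ∎
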